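# Exact matching priors for highest posterior density regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior is *matching* at level $1-\alpha$ if its credible regions of that level are also confidence regions of that level. For continuous parameters, general existence results require either a group structure or credible regions that have been perturbed to depend continuously on the prior. For the usual highest posterior density regions, exact matching priors have been suspected to be very rare. This note shows that they exist in every model with a compact parameter space and a positive likelihood that is continuous in the parameter. The result holds at every level and sample size, and nuisance parameters are allowed. The proof uses randomized defensive forecasting, with Forecaster announcing the threshold of the region instead of the prior. A simpler argument gives matching priors for unperturbed credible balls.

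## 1 Introduction

The study of priors whose credible regions have frequentist coverage goes back to Lindley [7] and Welch and Peers [13]. For highest posterior density (HPD) regions it was taken up by Peers [9]. Most of this theory is asymptotic [1]. Exact matching holds in group models [11], and it has often been regarded as exceptional outside them [3].

Müller and Norets [8] showed by a fixed-point argument that matching priors exist under mild conditions when the parameter space is finite. For continuous parameters they obtained approximate coverage. Duanmu, Roy, and Smith [2] obtained exact coverage on compact parameter spaces for regions that depend continuously on the prior. Credible balls and HPD regions do not depend on it continuously, and so had to be replaced by perturbed versions. In Section 2 of [2] the authors state their suspicion that, for HPD regions themselves, matching priors are very rare in continuous models. As the main question left open by their work they ask for a generic route to matching priors other than making the regions continuous.

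This note proves two existence results. Theorem 1 removes the perturbation for credible balls. Theorem 2, the main result, treats HPD regions. It refutes the suspicion for compact parameter spaces and supplies such a route.

The tool is Vovk's observation [12] that a discontinuous move by Sceptic can be smeared into a continuous one, at the price of an arbitrarily small randomization of the forecast. In Theorem 1 the forecast is the prior, which is also the variable in the fixed-point arguments of [2, 8]. This choice is unsuitable for HPD regions, since weakly close priors can have unrelated densities. In Theorem 2 the forecast is a threshold function on the sample space, and the prior appears as a family of Lagrange multipliers.

On a first reading, the nuisance parameter in Section 3 can be ignored.

## 2 Credible balls

Let the *parameter space* $\Theta$ be a compact metric space. Let the *sample space* $X$ be a standard Borel space with a probability measure $\nu$; a $\sigma$-finite dominating measure can always be replaced by an equivalent probability measure. A point $x\in X$ is the whole sample.

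The model is a family of probability densities $q_\theta=q(\theta,\cdot)$ with respect to $\nu$, and we assume throughout that $q(\theta,x)$ is continuous in $\theta$ for each $x$. By Scheffé's lemma, $\theta\mapsto q_\theta$ is continuous into $L^1(\nu)$, whose norm is denoted $\|\cdot\|$. The set $\mathcal P(\Theta)$ of probability measures carries the weak topology. For a prior $p$, write $m_p(x):=\int q(\theta,x)\,p(d\theta)$ and let $p_x$ be the posterior.

Fix $\alpha\in(0,1)$. A *region* is a measurable function $\varphi:\Theta\times X\to[0,1]$, where $\varphi(\theta,x)$ is the probability that $\theta$ is *left out* after $x$ is observed. As in [2, 8], randomization is allowed so that the level can be attained exactly. We call $\varphi$ a *confidence region* if

$$\int\varphi(\theta,x)\,q(\theta,x)\,\nu(dx)\le\alpha\qquad\text{for all }\theta\in\Theta,\tag{1}$$

and a *credible region* for a prior $\Pi$ if

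$$\int\varphi(\theta,x)\,\Pi_x(d\theta)=\alpha\qquad\text{for almost all }x.\tag{2}$$

If both hold, $\Pi$ is *matching*.

Let $d:\Theta\times\mathcal P(\Theta)\to\mathbb R$ be continuous. The main example is the distance from $\theta$ to the mean of $\mu$, for Euclidean $\Theta$. Set

$$r(\mu):=\max\{t:\ \mu\{d(\cdot,\mu)\ge t\}\ge\alpha\}.$$

A *ball* for $\mu$ is a function $\Theta\to[0,1]$ that has $\mu$-mean $\alpha$, equals $0$ where $d(\cdot,\mu)<r(\mu)$, and equals $1$ where $d(\cdot,\mu)>r(\mu)$. Thus only the boundary sphere is randomized. When several radii give credibility exactly $1-\alpha$ we take the largest, whereas [2] takes the smallest.

**Theorem 1.** *Suppose $q>0$ everywhere. There are a prior $\Pi$ and a confidence region $\varphi$ such that $\varphi(\cdot,x)$ is a ball for $\Pi_x$ for almost all $x$.*

Both of our proofs use the following one-round form of Theorem 2 of [12]. In it $S(\omega,p)$ is Sceptic's gain when Forecaster announces $p$ and Reality announces $\omega$. No regularity of $S$ is required.

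**Lemma 1 (Vovk).** *Let $\Omega$ be finite and let $S:\Omega\times\mathcal P(\Omega)\to\mathbb R$ satisfy $\sum_\omega S(\omega,p)p(\omega)\le0$ for all $p$. For each $\epsilon>0$ there is a probability measure $P$ on $\mathcal P(\Omega)$, with finite support of $\ell_1$-diameter at most $\epsilon$, such that $\int S(\omega,p)\,P(dp)\le\epsilon$ for all $\omega$.*

**Proof.** We recall the argument, whose last step is due to Levin [6]. The open set

$$A_p:=\Big\{p':\ |p'-p|_1<\epsilon/2,\ \ \sum_\omega S(\omega,p)p'(\omega)<\epsilon\Big\}$$

contains $p$. Take a finite subcover $A_{p_1},\dots,A_{p_J}$ and a subordinate partition of unity $g_1,\dots,g_J$. The smeared move $S^*(\omega,p):=\sum_jg_j(p)S(\omega,p_j)$ is continuous in $p$ and has $p$-mean below $\epsilon$. The closed sets $\{p:S^*(\omega,p)\le\epsilon\}$, $\omega\in\Omega$, therefore satisfy the hypothesis of the KKM theorem [4] and have a common point $p^*$. Let $P$ give weight $g_j(p^*)$ to $p_j$. ∎

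**Proof of Theorem 1.** Consider the maximum $V(\mu)$ of $\int\chi\,d(\cdot,\mu)\,d\mu$ over all $\chi:\Theta\to[0,1]$ with $\mu$-mean $\alpha$. By the Neyman–Pearson lemma, the maximizers are the functions that agree $\mu$-almost everywhere with a ball for $\mu$, and

$$V(\mu)=\min_t\Big(\alpha t+\int(d(\theta,\mu)-t)^+\mu(d\theta)\Big).$$

Here $t$ can be restricted to a fixed compact interval, so $V$ is continuous. The portmanteau theorem shows that $r$ is upper semicontinuous.

Let $\Theta_n$ be a finite $1/n$-net. For $p\in\mathcal P(\Theta_n)$ let $\varphi_p(\cdot,x)$ be the ball for $p_x$ that is constant on its boundary sphere. The move

$$S(\theta,p):=\int\varphi_p(\theta,x)q(\theta,x)\,\nu(dx)-\alpha,\qquad\theta\in\Theta_n,$$

has $p$-mean zero by Bayes's formula. Let $P_n$ be given by Lemma 1 with $\epsilon=1/n$, and pick $\Pi_n$ in its support. Passing to a subsequence, assume $\Pi_n\to\Pi$. Since $q(\cdot,x)$ is continuous and positive, $m_p(x)\to m_\Pi(x)$ and $p_x\to\Pi_x$ for each $x$, uniformly over $p$ in the support of $P_n$.

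On the separable space $L^1(\nu;C(\Theta))$ consider the functionals

$$I_n(h):=\iiint h(\theta,x)\varphi_p(\theta,x)\,p(d\theta)\,\nu(dx)\,P_n(dp).$$

A subsequence converges pointwise to a functional $I$ with $0\le I(h)\le\iint h\,d\Pi\,d\nu$ for $h\ge0$. Hence $I(h)=\iint h\varphi\,d\Pi\,d\nu$ for some region $\varphi$.

Let $A\subseteq X$ be any measurable set on which $\max_\theta q(\theta,x)$ is bounded. Taking $h=1_Aq$ and then $h=1_Aq\,d(\theta,\Pi_x)$, we obtain by dominated convergence, for almost all $x$,

$$\int\varphi(\theta,x)\,\Pi_x(d\theta)=\alpha,\qquad\int\varphi(\theta,x)\,d(\theta,\Pi_x)\,\Pi_x(d\theta)=V(\Pi_x).$$

After a change on a $\Pi\otimes\nu$-null set, therefore, $\varphi(\cdot,x)$ is a ball for $\Pi_x$ for almost all $x$.

For continuous $g:\Theta\to[0,1]$, the two properties of $P_n$ in Lemma 1 give $I_n(g1_Aq)\le\alpha\int g\,d\Pi_n+2/n$. Letting $n\to\infty$ and then $A\uparrow X$ proves the inequality in (1) for $\Pi$-almost all $\theta$.

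For the remaining $\theta$, redefine $\varphi(\theta,\cdot)$ as the indicator of $\{x:d(\theta,\Pi_x)>r(\Pi_x)\}$. The sections $\varphi(\cdot,x)$ remain balls. Choose $\theta_n\in\Theta_n$ tending to $\theta$. If $\varphi(\theta,x)=1$, the upper semicontinuity of $r$ gives $\int\varphi_p(\theta_n,x)P_n(dp)=1$ for large $n$. Fatou's lemma now gives (1) at $\theta$. ∎

## 3 Highest posterior density regions

Let $\Theta=\Gamma\times H$ be a product of compact metric spaces, where $\gamma\in\Gamma$ is the parameter of interest and $\eta\in H$ is a nuisance parameter. The space $H$ may be a single point. Densities on $\Gamma$ are taken with respect to a probability measure $\lambda$ of full support, such as normalized Lebesgue measure.

We look for a prior of the form $\Pi(d\gamma,d\eta)=\Lambda_\gamma(d\eta)\lambda(d\gamma)$, where each $\Lambda_\gamma$ is a finite measure on $H$. Write

$$\pi(\gamma):=\Lambda_\gamma(H),\qquad f(\gamma,x):=\int q(\gamma,\eta,x)\,\Lambda_\gamma(d\eta),\qquad m(x):=\int f(\gamma,x)\,\lambda(d\gamma).$$

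Thus $\pi$ is the prior density of $\gamma$ and $f(\cdot,x)/m(x)$ is its posterior density. Regions are now functions on $\Gamma\times X$.

A *threshold* is a measurable function $k:X\to(0,\infty)$. A pair $(\Lambda_\gamma,\varphi(\gamma,\cdot))$ is a *reply* to $k$ at $\gamma$ if

$$\varphi(\gamma,x)=0\ \text{ when }f(\gamma,x)>k(x),\qquad\varphi(\gamma,x)=1\ \text{ when }f(\gamma,x)<k(x),\tag{3}$$

$$\int\varphi(\gamma,\cdot)\,q_{\gamma,\eta}\,d\nu\le\alpha\ \text{ for all }\eta,\qquad\int\varphi(\gamma,\cdot)f(\gamma,\cdot)\,d\nu=\alpha\pi(\gamma).\tag{4}$$

A *solution* is a threshold together with a measurable family of replies, one at every $\gamma$, such that

$$\int\big(\varphi(\gamma,x)-\alpha\big)f(\gamma,x)\,\lambda(d\gamma)=0\qquad\text{for almost all }x.\tag{5}$$

Multiplying $k$ and all $\Lambda_\gamma$ by the same positive constant preserves these conditions, so we need not normalize $\Pi$ until the end.

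Condition (3) says that $\varphi$ is an HPD region, and (5) says that its credibility is exactly $1-\alpha$. Condition (4) says that its coverage is at least $1-\alpha$ everywhere and exactly $1-\alpha$ for $\Lambda_\gamma$-almost all $\eta$. Without a nuisance parameter, the coverage is exactly $1-\alpha$ at every parameter value.

**Theorem 2.** *Suppose $\min_\eta q(\gamma,\eta,x)>0$ for $\lambda\otimes\nu$-almost all $(\gamma,x)$. Then there is a solution in which $\Pi$ is a probability measure, $\pi$ is bounded away from $0$ and $\infty$, and $k$ is the usual HPD threshold:*

$$k(x)=\max\Big\{t:\ \int_{\{f(\cdot,x)\ge t\}}f(\gamma,x)\,\lambda(d\gamma)\ge(1-\alpha)m(x)\Big\}\quad\text{for almost all }x.\tag{6}$$

Randomization occurs only at ties, where $f=k$. Before proving the theorem we record what it says about the ordinary, non-randomized HPD region $C(x):=\{\gamma:f(\gamma,x)\ge k(x)\}$.

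**Corollary 1.** *For the prior of Theorem 2, $C$ has coverage at least $1-\alpha$ at every $\theta$. Suppose further that there is no nuisance parameter, that $\lambda$ has no atoms, and that $\nu\{q_\theta=cq_{\theta'}\}=0$ for all $\theta\ne\theta'$ and $c>0$. Then:*

- *$C(x)$ has posterior probability exactly $1-\alpha$ for almost all $x$;*
- *$C$ has coverage exactly $1-\alpha$ at all but countably many $\theta$.*

**Proof.** The first claim follows from $1_C\ge1-\varphi$. Under the further assumptions, the sets $T_\theta:=\{x:\pi(\theta)q_\theta(x)=k(x)\}$ have null pairwise intersections. Hence only countably many of them have positive measure. By Fubini's theorem, the tie set $\{\theta:x\in T_\theta\}$ is $\lambda$-null for almost all $x$. Away from ties, $1_C=1-\varphi$. ∎

The condition on likelihood ratios holds, for example, in every identifiable exponential family, full or curved, whose natural statistic has a Lebesgue density.

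With discrete data there can be ties. For one Bernoulli observation, with $\Theta=[0,1]$, uniform $\lambda$, and $\alpha<1/2$, a solution is given by

$$\pi(\theta)\propto\begin{cases}1/\min(\theta,1-\theta)&\text{if }\alpha\le\theta\le1-\alpha,\\1/\max(\theta,1-\theta)&\text{otherwise.}\end{cases}$$

Here $k$ is constant and $\varphi(\theta,\cdot)$ is the test of size $\alpha$ that rejects the less probable outcome first. Condition (5) follows by symmetry from (4).

The proof of Theorem 2 uses three lemmas. The difficulty is that (5) contains the product $\varphi f$, and products are not preserved by averaging or by weak limits. The first lemma says that the two factors cannot vary at the same time. It is a monotonicity argument of the kind familiar from Minty's method.

**Lemma 2.** *Let $(\Lambda,\varphi)$ and $(\Lambda',\varphi')$ be replies to the same threshold at $\gamma$ and $\gamma'$, with associated $\pi,f$ and $\pi',f'$. Then*

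$$\int|\varphi-\varphi'|\,|f-f'|\,d\nu\le(\pi+\pi')D,\qquad D:=\sup_\eta\|q_{\gamma,\eta}-q_{\gamma',\eta}\|.$$

**Proof.** If $\varphi(x)>\varphi'(x)$, then (3) gives $f(x)\le k(x)\le f'(x)$, and symmetrically. So $(\varphi-\varphi')(f-f')\le0$. By (4), the left-hand side equals

$$\Big(\int\varphi'f\,d\nu-\alpha\pi\Big)+\Big(\int\varphi f'\,d\nu-\alpha\pi'\Big).$$

Since $\int\varphi'q_{\gamma,\eta}\,d\nu\le\alpha+D$ for all $\eta$, the first term is at most $\pi D$. Likewise the second is at most $\pi'D$. ∎

**Lemma 3.** *If $\Gamma$, $H$, and $X$ are finite, $q>0$, and $\nu$ has full support, then for any probability measure $\lambda$ there is a solution with $\pi>0$.*

**Proof.** Given $k$ and $\gamma$, maximize $\int k\varphi\,d\nu$ over $\varphi:X\to[0,1]$ subject to $\int\varphi q_{\gamma,\eta}\,d\nu\le\alpha$ for all $\eta$. Let $\Lambda_\gamma$ be the vector of Lagrange multipliers of this linear program. Its optimality conditions are (3) and (4), so replies exist. (This is the classical least favourable distribution; see [5], Section 3.8.) Every reply has $\alpha\pi=\int\varphi f\,d\nu\le\max k$. It also has $\pi>0$, since otherwise $\varphi\equiv1$.

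Let $Z(k)$ be the set of triples $(\Lambda,\varphi,\varphi f)$ obtained by choosing a reply at every $\gamma$. The correspondence $Z$ is locally bounded and has a closed graph. Each $Z(k)$ is also convex. Indeed, Lemma 2 with $\gamma=\gamma'$ gives $(\varphi-\varphi')(f-f')=0$, so a convex combination of $\varphi f$ and $\varphi'f'$ is the product of the corresponding convex combinations. Moreover, (4) is linear in the triple, and so is (3) when written as $\varphi(f-k)\le0\le(1-\varphi)(f-k)$.

To a triple we attach the *excess credibility*

$$e(x):=\int\big(\alpha-\varphi(\gamma,x)\big)f(\gamma,x)\,\lambda(d\gamma).$$

It is linear in the triple, and $\int e\,d\nu=0$ by (4). We need $e\equiv0$.

Put $N:=|X|$, $R:=\max q/\min q$, and $\delta:=1/(NR^N)$. Let Reality's outcome space be $X$, and interpret a forecast $p\in\mathcal P(X)$ as the threshold $\delta+p$. For each $p$ choose any triple in $Z(\delta+p)$, with excess credibility $e_p$, and let Sceptic play

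$$S(x,p):=e_p(x)-\sum_yp(y)e_p(y).$$

Apply Lemma 1 with $\epsilon\to0$. Along a subsequence the supports of the measures $P$ shrink to a point $p$; set $k:=\delta+p$. The triples chosen on these supports approach the compact convex set $Z(k)$, and hence so do their $P$-averages. A limit point of the averages is a triple in $Z(k)$ satisfying

$$e(x)\le c:=\sum_yp(y)e(y)\qquad\text{for all }x.$$

It follows that $e=c$ on the support of $p$, and that $c\ge0$.

Suppose $p$ vanishes somewhere. Then $\max k/\min k>R^N$, so $X$ splits into nonempty sets $U$ and $L$ with $k(x)>Rk(x')$ for all $x\in U$ and $x'\in L$. In particular $p>0$ on $U$.

Fix $\gamma$. If $\varphi(\gamma,x)<1$ for some $x\in U$ and $\varphi(\gamma,x')>0$ for some $x'\in L$, then

$$f(\gamma,x)\ge k(x)>Rk(x')\ge Rf(\gamma,x'),$$

contrary to the definition of $R$. So $\varphi(\gamma,\cdot)$ equals $1$ throughout $U$ or equals $0$ throughout $L$. In either case $\int_U(\alpha-\varphi)f\,d\nu<0$, because the integral over $X$ is zero. Integrating over $\gamma$ gives $\int_Ue\,d\nu<0$, although $e=c\ge0$ on $U$.

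Hence $p$ has full support. Then $e$ is constant, and the constant is zero. ∎

We now discretize the general model. Take:

- Borel maps $\tau_n:\Gamma\to\Gamma$ with finite range that move points by at most $1/n$;
- increasing finite sets $H_n$ whose union is dense in $H$;
- the conditional expectations $E_n$ for a refining sequence of finite partitions that generates the $\sigma$-algebra of $X$.

Set

$$q_n(\gamma,\eta,\cdot):=(1-1/n)\,E_nq(\tau_n\gamma,\eta,\cdot)+1/n.$$

The family $\{q_\theta\}$ is compact in $L^1(\nu)$, so $\epsilon_n:=\sup_\theta\|q_n(\theta,\cdot)-q_\theta\|\to0$. Lemma 3, applied with null cells of $X$ discarded, gives a solution $(k_n,\Lambda_n,\varphi_n)$ for the model $q_n$ with nuisance space $H_n$. Denote the associated functions by $\pi_n,f_n,m_n$, and scale the solution so that $\min\pi_n=1$.

**Lemma 4.** *Under the assumption of Theorem 2, there is a constant $K$ such that $1\le\pi_n\le K$ along a subsequence.*

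**Proof.** Let $u_n:=f_n/\pi_n$, and let $Q_\gamma$ (which depends on $n$) be the probability measure with density $u_n(\gamma,\cdot)$. Define

$$w(t):=\sup\Big\{\int hq_\theta\,d\nu:\ \theta\in\Theta,\ 0\le h\le1,\ \int h\,d\nu\le t\Big\}.$$

This function is nondecreasing, and $w(t)\to0$ as $t\to0$ by compactness in $L^1$. We use four facts.

(a) $Q_\gamma(A)\le w(\nu(A))$, since $u_n(\gamma,\cdot)$ is a mixture of the constant $1$ and functions $E_nq_\theta$. In particular, $Q_\gamma\{u_n\ge M\}\le w(1/M)$.

(b) For each $a>0$ there is $b>0$ such that, for large $n$, $\iint_Fu_n\ge b$ whenever $(\lambda\otimes\nu)(F)\ge a$. This follows from $\iint_Fu_n\ge\iint_F\min_\eta q-\epsilon_n$.

(c) $\alpha m_n=\int\varphi_nf_n\,d\lambda\le k_n$, by (5) and (3).

(d) $Q_\gamma\{k_n\le\pi_nu_n\}\ge1-\alpha$ and $Q_\gamma\{k_n\ge\pi_nu_n\}\ge\alpha$, by (3) and (4).

*Step 1: $\pi_n$ is rarely large.* Choose $M$ with $w(1/M)\le(1-\alpha)/2$, and $\gamma$ with $\pi_n(\gamma)=1$. By (d) and (a), $Q_\gamma\{k_n\le M\}\ge(1-\alpha)/2$. By (a) again, $\nu\{k_n\le M\}$ is bounded away from zero. By (c),

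$$s\iint_{\{\pi_n>s\}\times\{k_n\le M\}}u_n\le\int_{\{k_n\le M\}}m_n\,d\nu\le M/\alpha.$$

Now (b) gives

$$\lim_{s\to\infty}\limsup_n\lambda\{\pi_n>s\}=0.\tag{7}$$

*Step 2: $k_n$ is rarely large.* Pass to a subsequence along which $\nu\{k_n>t\}\to\ell(t)$ for every positive integer $t$. Let $\ell_\infty:=\lim_t\ell(t)$. We claim that $\ell_\infty=0$. Put

$$\rho(t):=w(1/t)+w\big(\ell(t)-\ell_\infty+1/t\big),$$

so that $\rho(t)\to0$ as $t\to\infty$. For integers $s,t\ge2$ let

$$G:=\{\pi_n\le s\},\qquad L:=\{k_n\le t\},\qquad U:=\{k_n>st\}.$$

For $\gamma\in G$ let $W_\gamma:=\{t<k_n\le st\}\cup\{u_n(\gamma,\cdot)\ge t\}$. By (a), $Q_\gamma(W_\gamma)\le\rho(t)$ for large $n$, uniformly in $\gamma$. On $U\setminus W_\gamma$ we have $f_n<k_n$, and hence $\varphi_n=1$.

It follows from (d) that $Q_\gamma(L)\ge1-\alpha-\rho(t)$. Together with (c), this gives $(1-\alpha-\rho(t))\int_G\pi_n\,d\lambda\le t/\alpha$. Using one fixed $t$ with $\rho(t)<1-\alpha$, we find a constant $K_0$ such that

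$$\limsup_n\int_G\pi_n\,d\lambda\le K_0\qquad\text{for every }s.\tag{8}$$

Let $t$ be arbitrary again. The function $(\varphi_n-\alpha)f_n$ integrates to zero over $G\times X$ by (4), and over $\Gamma\times L$ by (5). Therefore

$$\iint_{G\times L^c}(\varphi_n-\alpha)f_n=\iint_{G^c\times L}(\varphi_n-\alpha)f_n\le t\,\lambda(G^c),$$

where the inequality uses $\varphi_nf_n\le k_n$. For $\gamma\in G$ we have $\varphi_n-\alpha\ge(1-\alpha)1_U-1_{W_\gamma}$ on $L^c$. Since $\pi_n\ge1$, we conclude that for large $n$

$$(1-\alpha)\iint_{G\times U}u_n\le t\,\lambda(G^c)+\rho(t)\int_G\pi_n\,d\lambda.\tag{9}$$

Suppose $\ell_\infty>0$. Given $t$, use (7) to choose $s$ with $\lambda(G^c)\le1/t^2$ for large $n$. Then $G\times U$ has measure at least $\ell_\infty/2$ for large $n$. By (b), (8), and (9),

$$(1-\alpha)b\le1/t+K_0\rho(t),$$

with $b>0$ independent of $t$. This fails for large $t$, so $\ell_\infty=0$.

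*Step 3: the uniform bound.* Choose $t$ such that $w(\nu\{k_n>t\})\le\alpha/3$ for large $n$. For every $\gamma$, each of the sets $\{k_n>t\}$ and $\{u_n<\alpha/3\}$ has $Q_\gamma$-probability at most $\alpha/3$. By (d), some $x$ outside both sets satisfies $\pi_n(\gamma)u_n(\gamma,x)\le k_n(x)$. Hence $\pi_n(\gamma)\le3t/\alpha$. ∎

**Proof of Theorem 2.** By Lemma 4 we can pass to a subsequence along which:

- the measures $\Lambda_{n,\gamma}(d\eta)\lambda(d\gamma)$ converge weakly to a measure $\Pi$ on $\Theta$;
- $\varphi_n$ converges to some $\varphi$ in the weak\* topology of $L^\infty(\lambda\otimes\nu)$;
- $\sum_n\epsilon_n<\infty$.

The $\Gamma$-marginal of $\Pi$ has a density $\pi$ with $1\le\pi\le K$. Disintegrating $\Pi$ defines $\Lambda_\gamma$, $f$, and $m$. The positivity assumption gives $m>0$ almost everywhere.

*Convergence of $f_n$.* Let $\tilde f_n(\gamma,x):=\int q(\gamma,\eta,x)\Lambda_{n,\gamma}(d\eta)$, so that $\iint|f_n-\tilde f_n|\le K\epsilon_n$. For each $x$ we have $\int\chi\tilde f_n\,d\lambda\to\int\chi f\,d\lambda$ when $\chi$ is continuous on $\Gamma$. This extends to bounded measurable $\chi$, because $\tilde f_n(\cdot,x)$ and $f(\cdot,x)$ are bounded by $K\max_\theta q(\theta,x)$. Hence, for almost all $x$,

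$$\int\chi f_n(\cdot,x)\,d\lambda\to\int\chi f(\cdot,x)\,d\lambda\qquad\text{for all bounded measurable }\chi.\tag{10}$$

Likewise $\int_B\pi_n\,d\lambda\to\int_B\pi\,d\lambda$ for Borel $B\subseteq\Gamma$. Scheffé's lemma then gives

$$\int_Bf_n\,d\lambda\to\int_Bf\,d\lambda\qquad\text{in }L^1(\nu).\tag{11}$$

*Credibility.* Given $\epsilon>0$, partition $\Gamma$ into finitely many Borel cells of diameter at most $\epsilon$, so small that $\sup_\eta\|q_{\gamma,\eta}-q_{\gamma',\eta}\|\le\epsilon$ within each cell. Ignore null cells, and let a bar denote the $\lambda$-average over the cell containing $\gamma$. For each $x$,

$$\int\varphi_n(f_n-\bar f_n)\,d\lambda=\sum_B\frac1{2\lambda(B)}\iint_{B\times B}\big(\varphi_n(\gamma)-\varphi_n(\gamma')\big)\big(f_n(\gamma)-f_n(\gamma')\big)\,\lambda(d\gamma)\lambda(d\gamma').$$

By Lemma 2 for the model $q_n$, the $L^1(\nu)$-norm of this function of $x$ is at most $K(\epsilon+2\epsilon_n)$. Combining this with (5) for the $n$th solution gives, for any measurable $g:X\to[-1,1]$,

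$$\Big|\iint g\,(\varphi_n-\alpha)\bar f_n\Big|\le K(\epsilon+2\epsilon_n).$$

By (11), $\bar f_n\to\bar f$ in $L^1(\lambda\otimes\nu)$, so $|\iint g(\varphi-\alpha)\bar f|\le K\epsilon$. As $\epsilon\to0$ we have $\bar f\to f$ in $L^1(\lambda\otimes\nu)$. Since $g$ is arbitrary, (5) follows.

*Coverage at almost all $\gamma$.* For $\eta\in\bigcup_nH_n$ and Borel $B\subseteq\Gamma$, the inequality

$$\int_B\int\varphi_n(\gamma,x)q_n(\gamma,\eta,x)\,\nu(dx)\lambda(d\gamma)\le\alpha\lambda(B)$$

holds for large $n$ and passes to the limit. By continuity in $\eta$, the inequalities in (4) hold for all $\eta$ at almost all $\gamma$. They imply $\int\varphi f\,d\nu\le\alpha\pi(\gamma)$. By (5) the two sides have the same $\lambda$-integral, so the equality in (4) also holds at almost all $\gamma$.

*The HPD property.* Define $k$ by (6) where $m>0$, and put $k:=1$ elsewhere. This function is measurable and finite, and it is positive because $k\ge\alpha m$. Let $\chi$ be a region satisfying (3) and (5) for $f$ and $k$, with $\chi(\cdot,x)$ constant on ties.

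By the Neyman–Pearson lemma, $\varphi_n(\cdot,x)$ maximizes $\int\psi\,d\lambda$ among the functions $\psi:\Gamma\to[0,1]$ with $\int(\psi-\alpha)f_n\,d\lambda\le0$. For $0<c<1$ and almost all $x$, the function $c\chi(\cdot,x)$ satisfies this constraint for large $n$, by (10) and $m(x)>0$. Thus $\liminf_n\int\varphi_n\,d\lambda\ge\int\chi\,d\lambda$ for almost all $x$. Fatou's lemma gives $\iint\varphi\ge\iint\chi$.

On the other hand, both $\varphi$ and $\chi$ satisfy (5), so

$$\int(\chi-\varphi)\,d\lambda=\frac1{k(x)}\int(\chi-\varphi)(k-f)\,d\lambda$$

for almost all $x$. The integrand on the right is nonnegative, and so it must vanish almost everywhere. Hence $\varphi$ satisfies (3) almost everywhere, and we change it on a null set so that (3) holds everywhere.

*The remaining values of $\gamma$.* We now have replies at all $\gamma$ outside a $\lambda$-null set, whose complement is dense because $\lambda$ has full support. For $\gamma$ in the null set, take $\gamma_j\to\gamma$ outside it such that $\Lambda_{\gamma_j}$ converges weakly and $\varphi(\gamma_j,\cdot)$ converges weak\*. Use the limits as $\Lambda_\gamma$ and $\varphi(\gamma,\cdot)$. Then $f(\gamma_j,\cdot)\to f(\gamma,\cdot)$ pointwise and in $L^1(\nu)$. So (4) passes to the limit, and (3) holds for a suitable version of $\varphi(\gamma,\cdot)$.

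The limit triples $(\gamma,\Lambda_\gamma,\varphi(\gamma,\cdot))$ form a compact metrizable set, so this choice can be made Borel in $\gamma$. It affects neither (5) nor (6). Finally, divide $k$ and all $\Lambda_\gamma$ by $\int\pi\,d\lambda$. ∎

An HPD region has the smallest volume among the credible regions of its level. The region of Theorem 2 is also optimal among confidence regions, by an argument in the spirit of Pratt [10]. Write $v_\varphi(x):=\int(1-\varphi(\gamma,x))\,\lambda(d\gamma)$ for the volume.

**Corollary 2.** *The region $\varphi$ of Theorem 2 minimizes $\int kv_\varphi\,d\nu$ among all confidence regions for $\gamma$ of level $1-\alpha$. In particular, no such region has volume at most $v_\varphi$ almost everywhere and smaller volume on a set of positive measure.*

**Proof.** The integral is finite because $k(1-\varphi)\le f$. For any other confidence region $\varphi'$, (3) gives $k(\varphi-\varphi')\ge f(\varphi-\varphi')$. The right-hand side integrates to $\alpha-\iint f\varphi'\ge0$. ∎

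## 4 Discussion

The prior of Theorem 2 may depend on the level, the reference measure, and the sample size. There is therefore no conflict with Lindley's characterization of location models [7], which requires all posterior quantiles to match at once.

The theorem asserts existence only. It does not claim that the prior is unique or smooth, or that its HPD regions are connected. The problem of computing matching priors efficiently, raised in Section 8 of [2], is not settled here.

Compactness is used in the discretization and in the bounds of Lemma 4. A non-compact model is covered if its reference measure is finite and it extends to a compactification satisfying our assumptions. In other cases, such as a normal mean restricted to a half-line, it would be natural to allow improper priors. Whether Theorem 2 extends in that form remains open.
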